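# A Short Proof of the Weighted Fill Distance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regression models trained on a small labeled subset of a large data pool. Climaco and Garcke bound the expected prediction error of such a model in terms of the weighted fill distance of its training set. We give a short, self-contained proof of their theorem with the same assumptions and constants. Once a suitable constant is subtracted from the conditional error, the theorem becomes the integral of one pointwise inequality with two cases, one for each term of the bound. The argument also replaces their measure of distributional mismatch by the smaller total variation distance. In addition, we shorten the analysis of their algorithm, Density-Aware Farthest Point Sampling (DA-FPS), and lower its approximation factor from $2k$ to the tight value $k$ for every neighborhood size $k\ge2$.

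## 1 Introduction

When each label requires a simulation or an experiment, only a small part of a data pool can be used for training, and this part often has to be chosen from the features alone. A bound on the prediction error in terms of the selected features indicates what such a choice should optimize.

Climaco & Garcke (2026) provide a bound of this kind for the average error of Lipschitz continuous regression models. Its central quantity is the weighted fill distance, which is large if some location is both far from the training set and underrepresented by the training distribution. The bound is their main theoretical result, Theorem 4.2 of their paper, and it motivates the DA-FPS algorithm.

This work simplifies its proof. The gap between the expected errors under two distributions does not change if a constant is subtracted from the error. We subtract the constant $A$ that collects label noise and training error. The conditional error then lies between $-A$ and a multiple of the distance to the training set. The upper estimate, used where the training density is too small, gives the weighted fill distance term. The lower estimate, used where the training density is too large, gives the mismatch term. Jensen's inequality is the only result we quote.

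Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the bound and compares the two proofs, and Section 5 illustrates the bound on three examples. Section 6, which is independent of the main theorem, treats DA-FPS. The complete proofs of the two theorems are in Appendices A and B.

## 2 Related work

Sener & Savarese (2018) control the average loss of a classifier by the covering radius of its training set. For regression, Climaco & Garcke (2024) control the largest conditional error by the fill distance. They compare each location with a nearby training location and apply Jensen's inequality there. That idea and the resulting estimate for the conditional error are theirs. We rederive the estimate in a shorter form.

The closest work is Climaco & Garcke (2026), whose Appendix C integrates this estimate to obtain the weighted bound. We know of no simpler proof in the literature, and all our comparisons refer to the arXiv text of that paper. Subtracting a constant before integrating against a difference of probability densities is a standard device, familiar from the estimate of a difference of expectations by oscillation times total variation. Bounds on a target error by a source error plus a variation distance are also known in domain adaptation for bounded losses (Ben-David et al., 2010).

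Our analysis of DA-FPS, like the original one, follows the pigeonhole argument of Gonzalez (1985) for farthest point sampling. Greedy selection with fixed weights was studied by Dyer & Frieze (1985).

## 3 Problem definition

This section recalls the setting of Climaco & Garcke (2026) in abbreviated notation. The feature space $\mathcal X\subset\mathbb R^d$ is bounded. The label space $\mathcal Y\subset\mathbb R$ is an interval, as the convexity assumption below presupposes.

The data source distribution $p_{\mathcal D}$ and the training distribution $p_{\mathcal L}$ share their conditional label density:

$$
p_{\mathcal D}(x,y)=p(x)\,p(y\mid x),\qquad p_{\mathcal L}(x,y)=q(x)\,p(y\mid x).
$$

Here $p$ and $q$ are probability densities on $\mathcal X$, and no relation between their supports is required. We write $\mathbb E[\,\cdot\mid x]$ for integration against $p(y\mid x)$.

A model $m_{\mathcal L}$ is trained on a labeled set $\mathcal L$ with locations $\mathcal L_{\mathcal X}=\{x_1,\dots,x_b\}\subset\mathcal X$, where $b\ge1$. Both the set and the model stay fixed. Given a non-negative error function $l$, we put

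$$
\ell(x,y):=l(x,y,m_{\mathcal L}),\qquad \delta(x):=\min_{z\in\mathcal L_{\mathcal X}}\|x-z\|_2 .
$$

The task is to bound the amount by which $\mathbb E_{p_{\mathcal D}}[\ell(X,Y)]$ can exceed $\mathbb E_{p_{\mathcal L}}[\ell(X,Y)]$.

## 4 Bound for the expected prediction error

In this section we recall the definition and the assumptions of Climaco & Garcke (2026), state the theorem, and explain where our proof saves work.

**Definition 4.1.** Let $\psi(x):=1-q(x)/p(x)$ if $p(x)>0$, and $\psi(x):=0$ otherwise. The *weighted fill distance* of $\mathcal L_{\mathcal X}$ is

$$
W:=\sup_{x\in\mathcal X}\ \delta(x)\,\psi(x).
$$

Since $\delta(x_1)=0$, we have $W\ge0$.

**Assumption 4.2.** For every $x\in\mathcal X$ we have $\mathbb E[\,|Y|\mid x]<\infty$, and we write $\mu(x):=\mathbb E[Y\mid x]$. There are $\epsilon,\lambda_p\ge0$ such that, for all $x,x'\in\mathcal X$,

$$
\mathbb E\big[\,|Y-\mu(x)|\ \big|\ x\big]\le\epsilon,\qquad |\mu(x)-\mu(x')|\le\lambda_p\|x-x'\|_2 .
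$$

**Assumption 4.3.** The function $\ell(x,y)$ is $\lambda_{\mathcal X}$-Lipschitz in $x$, and it is $\lambda_{\mathcal Y}$-Lipschitz and convex in $y$. There is $\epsilon_{\mathcal L}\ge0$ such that $\mathbb E[\ell(z,Y)\mid z]\le\epsilon_{\mathcal L}$ for all $z\in\mathcal L_{\mathcal X}$.

We measure the mismatch between $p$ and $q$ by

$$
\mathrm{TV}(p,q):=\int_{\{p<q\}}(q-p)\,dx\qquad\text{and}\qquad \mathbb P_{\mathcal L}[p<q]:=\int_{\{p<q\}}q\,dx .
$$

The first quantity is the total variation distance. It is at most the second, because $p\ge0$.

**Theorem 4.4.** *Let Assumptions 4.2 and 4.3 hold, and set $C:=\lambda_{\mathcal X}+\lambda_{\mathcal Y}\lambda_p$ and $A:=\lambda_{\mathcal Y}\epsilon+\epsilon_{\mathcal L}$. Then both expected errors are finite, and*

$$
\mathbb E_{p_{\mathcal D}}[\ell(X,Y)]-\mathbb E_{p_{\mathcal L}}[\ell(X,Y)]\ \le\ C\,W+A\,\mathrm{TV}(p,q). \tag{1}
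$$

*In particular,*

$$
\mathbb E_{p_{\mathcal D}}[\ell(X,Y)]\ \le\ C\,W+(\lambda_{\mathcal Y}\epsilon+\epsilon_{\mathcal L})\,\mathbb P_{\mathcal L}[p<q]+\mathbb E_{p_{\mathcal L}}[\ell(X,Y)]. \tag{2}
$$

Inequality (2) is the theorem of Climaco and Garcke. Our proof is in Appendix A. The original proof consists of four chains of integral relations, with sixteen steps in total. Ours works pointwise and integrates once in $y$ and once in $x$. Three changes make this possible.

**Centering the error.** The original proof begins by discarding the region $\{p<q\}$, although the mismatch term is an integral over that very region. The term then has to be recovered from an integral over $\{p\ge q\}$, by splitting the integral, enlarging a domain and passing to a complement. We keep the region and subtract $A$ from the error, so that $\{p<q\}$ produces the mismatch term directly. This is the main simplification. It also explains why we obtain (1), since the original computation loses the total variation distance exactly when the domain is enlarged.

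**One comparison point.** Let $z$ be a training location nearest to $x$. The original proof moves the error from $(x,y)$ through $(z,y)$ and $(z,\mu(x))$ to $(z,\mu(z))$, and estimates four integrals separately. We use the same ingredients, but compare $(x,y)$ with $(z,\mu(z))$ before taking any expectation.

**The sign of $W$.** The original paper proves $W\ge0$ by contradiction in a separate appendix. Evaluating $\delta\psi$ at a training location is enough.

## 5 Simple illustrations of the bound

This section shows that the short proof loses nothing in the constants, that its one use of convexity is necessary, and that (1) can be much smaller than (2). None of the examples is needed for the proof.

**The coefficients cannot be reduced.** Let $\mathcal X=[0,2]$, $\mathcal Y=\mathbb R$, $\mathcal L_{\mathcal X}=\{1\}$ and $\ell(x,y)=|x-y|$. At every location let $Y$ be uniform on $[-\eta,\eta]$, where $0<\eta\le1$. The assumptions hold with $C=1$ and $A=1+\eta/2$, and

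$$
x\le\mathbb E[\ell(x,Y)\mid x]\le x+\eta/2 .
$$

Take $p(x)\propto x^s$ and $q(x)\propto(2-x)^s$ with $s>0$. Their means differ by $2s/(s+2)$, so the left side of (1) tends to $2$ as $s\to\infty$ and $\eta\to0$. On the other hand, $W\le1$ and $\mathbb P_{\mathcal L}[p<q]\le1$. Hence neither $C$ nor $A$ can be multiplied by a universal factor below one, in (1) or in (2).

**Convexity cannot be dropped.** Let $\mathcal X=[0,1]$, $\mathcal Y=\mathbb R$ and $\ell(x,y)=\big||y|-1\big|$. Let $q$ be uniform on $[0,\frac12]$, which contains the training locations, and let $p$ be uniform on $(\frac12,1]$. Take label distributions that are symmetric about zero, as follows.

- For $x\le\frac12$, let $|Y|$ be uniform on $[0.9,1.1]$.
- For $x>\frac12$, let $|Y|$ be uniform on $[0,0.1]$ with probability $0.9$, and uniform on $[9,10]$ otherwise.

All assumptions except convexity hold with $\lambda_{\mathcal X}=\lambda_p=0$, $\lambda_{\mathcal Y}=\epsilon=1$ and $\epsilon_{\mathcal L}=0.05$. The left side of (2) equals $1.705$, whereas the right side equals $1.1$.

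**The two mismatch terms differ.** Let $\mathcal X=[0,1]$, $p=1$ and $0<t<1$. Let $q=1+t$ on $[0,\frac12]$ and $q=1-t$ elsewhere. Then $W\le t$ and $\mathrm{TV}(p,q)=t/2$, so both vanish as $t\to0$. In contrast, $\mathbb P_{\mathcal L}[p<q]=(1+t)/2$ stays above $\frac12$.

## 6 Analysis of DA-FPS

In this section we turn to the algorithmic guarantee that accompanies the bound. Let $\mathcal D_{\mathcal X}\subset\mathbb R^d$ be a set of $n$ points. Fix an integer $1\le k\le n$ and a small parameter $\epsilon_{\mathcal X}\in(0,1)$. For non-empty $S\subset\mathcal D_{\mathcal X}$ and $x\in\mathcal D_{\mathcal X}$, let $\delta_S(x)$ be the distance from $x$ to $S$, and define

$$
\omega_S(x):=\min\Big\{k,\ \big|\{x'\in\mathcal D_{\mathcal X}:\|x-x'\|_2\le\delta_S(x)+\epsilon_{\mathcal X}/|S|\}\big|\Big\}. \tag{3}
$$

Climaco and Garcke truncate the radius at the distance to the $k$-th nearest neighbor, rather than the count at $k$. Their weights agree with (3) whenever they are at most $k$. Their analysis assumes this, and it can fail only through ties at that distance.

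We call $\omega_S(x)\delta_S(x)$ the *score* of $x$. The *estimated weighted fill distance* $W^k_S$ is the largest score in $\mathcal D_{\mathcal X}$. Without its optional unweighted initial phase (that is, with their parameter $u=0$), DA-FPS starts from an arbitrary point and repeatedly adds a point of largest score. Theorem 7.1 of Climaco & Garcke (2026) gives the approximation factor $2k$ for this procedure.

**Theorem 6.1.** *Let $1\le b<n$, and let $S_b$ consist of the first $b$ points chosen by DA-FPS. Every $O\subset\mathcal D_{\mathcal X}$ with $|O|=b$ satisfies*

$$
W^k_{S_b}\le\max\{2,k\}\,W^k_O .
$$

*For each $k\ge2$, there are a pool and a starting point for which the factor $k$ is attained with $b=2$.*

The proof, in Appendix B, needs no induction. The factor of two is gained because the ball in (3) around an unselected point contains both that point and a selected one.

## 7 Conclusion

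After centering, the two terms of the weighted fill distance bound correspond to the two signs of $p-q$. This gives a proof of a few lines, with a smaller mismatch term. We also determined the worst-case approximation factor of DA-FPS for $k\ge2$. We did not address how well the estimated weighted fill distance reflects the true one, a question raised by Climaco and Garcke.

## Notation

| Symbol | Meaning | In Climaco & Garcke (2026) |
|---|---|---|
| $p,\ q$ | source and training marginals | $p_{\mathcal X_{\mathcal D}},\ p_{\mathcal X_{\mathcal L}}$ |
| $\ell(x,y)$ | error of the trained model | $l(\boldsymbol x,y,m_{\mathcal L})$ |
| $\lambda_{\mathcal X},\ \lambda_{\mathcal Y}$ | Lipschitz constants of $\ell$ | $\lambda_{l_{\mathcal X}},\ \lambda_{l_{\mathcal Y}}$ |
| $\psi$ | weight function | $\psi_{\mathcal L_{\mathcal X}}$ |
| $W$ | weighted fill distance | $W_{\mathcal L_{\mathcal X},\mathcal X}(p_{\mathcal X_{\mathcal L}}\Vert p_{\mathcal X_{\mathcal D}})$ |
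| $W^k_S$ | estimated weighted fill distance | $W^k_{S,\mathcal D_{\mathcal X}}$ |

## A Proof of Theorem 4.4

*Proof.* Fix $x\in\mathcal X$ and a nearest training location $z$. Jensen's inequality gives $\ell(z,\mu(z))\le\mathbb E[\ell(z,Y)\mid z]\le\epsilon_{\mathcal L}$. For any $y\in\mathcal Y$, the pair $(x,y)$ differs from $(z,\mu(z))$ by $\delta(x)$ in the feature and by at most $|y-\mu(x)|+\lambda_p\delta(x)$ in the label. The Lipschitz continuity of $\ell$ therefore yields

$$
0\le\ell(x,y)\le\epsilon_{\mathcal L}+C\delta(x)+\lambda_{\mathcal Y}|y-\mu(x)| .
$$

Averaging over $y$ shows that the centered error $g(x):=\mathbb E[\ell(x,Y)\mid x]-A$ satisfies $-A\le g\le C\delta$. Thus $g$ is bounded, both expected errors are finite, and at every point of $\mathcal X$,

$$
g\cdot(p-q)\ \le\
\begin{cases}
C\delta\cdot(p-q)=C\delta\psi\,p\le CW\,p & \text{if } p\ge q,\\[2pt]
A\cdot(q-p) & \text{if } p<q .
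\end{cases}
$$

Since $\int p=\int q=1$ and $W\ge0$, integration gives

$$
\mathbb E_{p_{\mathcal D}}[\ell(X,Y)]-\mathbb E_{p_{\mathcal L}}[\ell(X,Y)]=\int_{\mathcal X}g\cdot(p-q)\,dx\ \le\ CW+A\,\mathrm{TV}(p,q).
$$

This is (1), and (2) follows from $\mathrm{TV}(p,q)\le\mathbb P_{\mathcal L}[p<q]$. $\square$

## B Proof of Theorem 6.1

*Proof.* Run the algorithm for one extra step, obtaining points $x_1,\dots,x_{b+1}$, and write $S_j=\{x_1,\dots,x_j\}$. Two of these points, $x_i$ and $x_j$ with $i<j$, share a nearest point in $O$. Scores do not increase as the selected set grows, because neither $\delta_S(x)$ nor the radius in (3) increases. Hence

$$
W^k_{S_b}\le W^k_{S_{j-1}}=\omega_{S_{j-1}}(x_j)\,\delta_{S_{j-1}}(x_j)\le k\,\|x_j-x_i\|_2\le k\big(\delta_O(x_i)+\delta_O(x_j)\big).
$$

For $x\in\mathcal D_{\mathcal X}\setminus O$, the ball defining $\omega_O(x)$ contains $x$ and a point of $O$, so $\omega_O(x)\ge\min\{2,k\}$. Thus $\delta_O(x)\le W^k_O/\min\{2,k\}$, and this also holds for $x\in O$. The claimed inequality follows, since $2k/\min\{2,k\}=\max\{2,k\}$.

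For tightness, let $k\ge2$ and $\mathcal D_{\mathcal X}=\{0,1,2\}\cup T\subset\mathbb R$, where $T\subset[4-\frac1k,4]$ has $k$ points and contains $4$. Start from $x_1=0$. The point $4$ is the unique farthest point and has weight $k$, so $S_2=\{0,4\}$. The point $2$ then has distance $2$ and weight $k$, which gives $W^k_{S_2}\ge2k$.

Now take $O=\{1,4\}$. The points $0$ and $2$ have distance $1$ and weight $2$, because their balls have radius less than $\frac32$. Every point of $T$ has score at most $k\cdot\frac1k=1$. Therefore $W^k_O=2$, and the factor $k$ is attained. $\square$
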